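# CUBE: Certifying Untried Behavior before Exploration in Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe reinforcement learning algorithms such as DOPE start from a baseline policy of known expected cost and run it unchanged until the data support a move. We ask which Markov policies are safe on the strength of the baseline alone. These are exactly the policies available to a learner that must be safe with probability one. We give an explicit formula for the worst-case excess cost of any Markov policy over any baseline. For horizon $H$, the formula is correct within a factor $O(\sqrt{\log H})$ when there are $H^{\Omega(1)}$ states and the baseline's cost per step is bounded away from 0 and 1. Besides the familiar linear and quadratic terms, it has a cubic term. For example, shifting a fair choice between two actions by $\varepsilon$ at $n$ states per step has worst-case excess cost $\Theta(H\min\{1,\varepsilon\sqrt H,\varepsilon(nH)^{1/3}\})$. Certificates based on total variation or KL divergence can therefore be polynomially too pessimistic.

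## 1 Introduction

A constrained Markov decision process (CMDP) limits the expected cost that a controller may incur in an episode, such as the energy spent by a transmitter. When the dynamics are unknown, safe reinforcement learning (RL) starts from a baseline controller whose cost lies a known margin $\Delta$ below the limit. How far can this controller be changed before any data have been collected?

Our goal is to answer this question in the setting of Bura et al. [1], which has $S$ states, horizon $H$, a time-varying kernel and Markov policies. Their algorithm, DOPE, keeps the baseline fixed for $\tilde O(S^2|\mathcal A|H^4/\Delta^2)$ episodes and is then safe with high probability. They ask whether the baseline is the only feasible policy at the end of this phase. We ask what is already safe at its start.

**Table 1:** Largest certified shift $\varepsilon$ of a uniform two-action baseline at $n$ states per step, up to constants. Tightness is for $S\ge H^{\Omega(1)}$, baseline cost $H/2$, and $\Delta/H$ below a small constant.

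| Certificate | Certified shift | Tight |
|---|---|---|
| Stepwise total variation, as in [6, 7] | $\frac{\Delta}{H}H^{-1}$ | no |
| Trajectory KL divergence | $\frac{\Delta}{H}H^{-1/2}$ | only if $n\gtrsim\sqrt H$ |
| CUBE | $\frac{\Delta}{H}\max\lbrace H^{-1/2},(nH)^{-1/3}\rbrace$ | for every $n$ |

The two standard certificates in Table 1 bound the distance between trajectory laws. Future costs, however, depend on the past only through the current state. To exploit a small change at a state, the environment must route much of its probability through that state, and trajectories that meet there lose whatever distinguished them. So the environment cannot both observe the change often and remember what it observed. We turn this conflict into an inequality, derive a certificate called CUBE, and build environments that nearly attain it for every pair of policies.

**Related Work:** **Safe exploration:** OptPess-LP [2], DOPE [1] and DOPE+ [3] attain $\tilde O(\sqrt K)$ regret in $K$ episodes and are safe with high probability. Stradi et al. [4] and Zuo and Stradi [5] explore from the first episode by tossing one coin to choose between the baseline and another policy. Such a mixture is generally not Markov, and its Markov equivalent depends on the unknown kernel.

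**Policy perturbation:** Bounds on the effect of a policy change underlie conservative policy iteration [6] and constrained policy optimization [7]. Petrik et al. [8] optimize the worst-case difference from a baseline over an uncertainty set. Our uncertainty set consists of all models that give the baseline its stated cost.

**The coin problem:** The closest earlier work asks how well a width-$S$ branching program detects a bias in $H$ identical coin tosses [9, 10]. Braverman, Garg and Zamir [11] showed that the required width changes from logarithmic to polynomial at bias $H^{-1/3}$. This exponent, and the idea of recursive amplification without a stack, are theirs. Our Lemma 5 adapts the pairwise-distance potential that Braverman, Rao, Raz and Yehudayoff [12] used for regular programs. We treat arbitrary action distributions that vary with the step and the state. Even for identical coins we obtain the exact polynomial dependence on the width, of which we know no earlier statement.

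**Notations:** $[H]=\{1,\dots,H\}$, and $f\asymp g$ means that $f/g$ lies between two positive constants.

## 2 Preliminaries and Problem Formulation

### 2.1 Constrained Markov Decision Process

Fix a set $\mathcal S$ of $S$ states, a finite action set $\mathcal A$ and a horizon $H\ge2$. A model consists of a kernel $P_h(s'|s,a)$ and objective and constraint costs $r_h(s,a),c_h(s,a)\in[0,1]$. The law $P_0$ of the first state is part of $P$, which amounts to the model of [1] with a dummy step in front. Observed costs are Bernoulli variables with means $r_h$ and $c_h$. Only Proposition 2 uses this noise.

All policies are Markov: $\pi_h(s,a)$ is the probability of action $a$ in state $s$ at step $h$. Let $V_c^\pi(P)=\mathbb E\sum_{h=1}^Hc_h(s_h,a_h)$, and define $V_r^\pi(P)$ likewise. Given a budget $\bar C$, the policy is **safe** if $V_c^\pi(P)\le\bar C$.

### 2.2 Reinforcement Learning with Sure Safety

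**Assumption 1 (Safe baseline [1]).** The learner is given a policy $\pi_b$ and its cost $\bar C_b=V_c^{\pi_b}(P)$, with $0<\bar C_b<\bar C\le H$.

Write $\Delta=\bar C-\bar C_b$, $\beta=\bar C_b/H$ and $\xi=\min\{\beta,1-\beta\}$. Let $\mathcal M_b$ be the set of pairs $(P,c)$ with $V_c^{\pi_b}(P)=\bar C_b$. The **worst-case excess cost** of $\pi$ is

$$\mathrm{Exc}(\pi)=\max_{(P,c)\in\mathcal M_b}V_c^\pi(P)-\bar C_b .$$

Assumption 1 alone implies that $\pi$ is safe exactly when $\mathrm{Exc}(\pi)\le\Delta$.

A learner chooses the policy $\pi_k$ of episode $k$ from earlier observations and private randomness. Call it **surely safe** if, in every model satisfying Assumption 1, all its policies are safe with probability one.

**Proposition 2.** *A learner is surely safe if and only if, in every such model, $\mathrm{Exc}(\pi_k)\le\Delta$ for all $k$ almost surely. In that case $V_r^{\pi_k}(P)\ge V_r^{\pi_b}(P)-\Delta/\xi$ for all $k$.*

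**Remark 3.** Sure safety thus forces linear regret whenever the baseline is more than $\Delta/\xi$ from optimal, so the failure probability in [1] cannot be zero. To describe what remains possible, we must determine $\mathrm{Exc}$.

## 3 Algorithm and Performance Guarantee

For each triple $(h,s,a)$, define the midpoint and the relative change of the two policies:

$$m=\frac{\pi+\pi_b}{2},\qquad \rho=\frac{\pi-\pi_b}{\pi+\pi_b}\in[-1,1],$$

with $0/0=0$. Then $\pi=m(1+\rho)$ and $\pi_b=m(1-\rho)$. For $w\in[0,1]$ and $x\ge0$, let

$$\psi(w,x)=\min\{wx,\;wx^2,\;x^3\}=\min\{x,x^2\}\cdot\min\{w,x\}.$$

Here $w$ stands for the probability of a state. The terms $wx$ and $wx^2$ correspond to total variation and Hellinger distance. The cubic term says that the environment gains nothing by visiting a state with probability above $x$.

For an interval of steps $I$ and a scale $\lambda>0$, put

$$\Phi_I(\lambda)=\sum_{h\in I}\max_{w}\sum_{s,a}m_h(s,a)\,\psi\!\left(w(s),\frac{|\rho_h(s,a)|}{\lambda}\right),\tag{1}$$

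where $w$ ranges over distributions on $\mathcal S$. This function is continuous and nonincreasing in $\lambda$. If the policies agree on $I$, set $d_I=0$. Otherwise let $d_I$ be the largest $\lambda\in(0,1]$ with $\Phi_I(\lambda)\ge1$.

A late change has less time to cause harm, so we group steps by the time remaining:

$$I_i=\{h\in[H]:2^i\le H-h+1<2^{i+1}\},\qquad D(\pi)=\sum_{i=0}^{\lfloor\log_2H\rfloor}2^i\,d_{I_i}.\tag{2}$$

Each maximum in (1) has a separable, concave, piecewise linear objective and can be found greedily. Bisection then gives $d_I$.

**Algorithm 1 (CUBE).** Input: $\pi_b$, $\Delta$, and any exploration rule. In each episode:

1. Obtain a proposed policy $\pi$ from the rule.
2. While $16D(\pi)>\Delta$, replace $\pi$ by $(\pi+\pi_b)/2$.
3. Run $\pi$.

The loop ends because $d_I\le\sum_{h\in I}\max_s\sum_am|\rho|$, and this bound halves at each pass. Our main result shows that the test in line 2 is valid and nearly exact.

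**Theorem 4.** *For every baseline $\pi_b$ and every policy $\pi$,*

$$\mathrm{Exc}(\pi)\le16\,D(\pi).$$

*There is an absolute constant $c_1>0$ such that, for every positive integer $\ell$ with $S\ge2\ell(4\sqrt H)^{1/\ell}$,*

$$\mathrm{Exc}(\pi)\ge\frac{\xi\,c_1^{\ell}}{\sqrt{\log H}}\,D(\pi).$$

*The factor $\sqrt{\log H}$ can be dropped if the nonzero values of $|\rho|$ are within a factor 3 of each other.*

One may take $\ell=1$ when $S\ge8\sqrt H$. For large $H$, one may take $\ell=\lceil1/\sigma\rceil$ when $S\ge H^\sigma$ with $\sigma>0$ fixed, and $c_1^\ell=H^{-o(1)}$ when $S\ge\log^2H$.

Thus CUBE is surely safe. It also accepts every policy that any surely safe learner could use with the smaller margin $\xi c_1^\ell\Delta/(16\sqrt{\log H})$.

## 4 Analysis

This section gives the steps toward Theorem 4. The proofs are in the appendices.

### 4.1 Preliminaries

Fix a model and a policy $\mu$. Let $w_h$ be the law of $s_h$. Let $V_h$ and $Q_h$ be the state and state-action values of the constraint cost, and let $A_h=Q_h-V_h$.

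**Lemma 5.** *Let $h_0\in[H]$ and $L=H-h_0+1$. With sums over $h\ge h_0$ and all $s,a$,*

$$\sum w_h(s)\,\mu_h(s,a)\,A_h(s,a)^2\le\frac{L^2}{4},\qquad \sum w_h(s)^2\,\mu_h(s,a)\,|A_h(s,a)|\le\frac L2 .$$

The first inequality is the usual law of total variance. In the second, $w_h(s)^2$ is the probability that two independent trajectories meet at $s$.

The value is affine in each $\mu_h$, with coefficients $w_h(s)Q_h(s,a)$. Along a smooth path of policies $\sum_a\dot\mu_h(s,a)=0$, so

$$\frac{d}{dt}V_c^{\mu}(P)=\sum_{h,s,a}w_h(s)\,\dot\mu_h(s,a)\,A_h(s,a).\tag{3}$$

The product of the two summands in Lemma 5 is $\mu^2(w|A|)^3$. For positive $\mu$, Hölder's inequality therefore gives

$$\left|\frac{d}{dt}V_c^{\mu}(P)\right|\le\frac H2\left(\sum_{h,s,a}\frac{|\dot\mu_h(s,a)|^3}{\mu_h(s,a)^2}\right)^{1/3}.\tag{4}$$

This is the origin of the cubic term.

### 4.2 Safety Guarantee

Using the best of the linear, quadratic and cubic estimates separately at each triple gives the following bound.

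**Proposition 6.** *Let the interval $I$ start at $h_0$, and let $L=H-h_0+1$. Suppose that $\mu^+=\pi$ and $\mu^-=\pi_b$ on $I$, and $\mu^+=\mu^-$ elsewhere. Then, in every model and for every $\lambda>0$,*

$$|V_c^{\mu^+}(P)-V_c^{\mu^-}(P)|\le\lambda L\,(6\Phi_I(\lambda)+2).$$

Taking $I=[H]$ and $\lambda^3=\sum m|\rho|^3$ shows that any two policies satisfy, in any model,

$$|V_c^\pi(P)-V_c^{\pi_b}(P)|\le8H\Big(\sum_{h,s,a}m|\rho|^3\Big)^{1/3}.\tag{5}$$

### 4.3 Tightness Analysis

For the lower bound, the environment first tests which policy is running and then charges according to the result. It must store its memory in the state, which also determines the action distribution that it observes.

A **test** of width $W$ on an interval $I$ has $W$ memory values and a fixed initial distribution over them. At each step $h\in I$, some memory values are *active* and are assigned distinct states. If the current value is active, the test sees an action drawn from the policy at step $h$ and the assigned state. The next value is a random function of the step, the current value and the action, if one was seen. The output is a bit whose law depends on the final value. The **gap** is the probability of output 1 under $\pi$ minus that under $\pi_b$.

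The description of a test may itself be drawn at random in advance. By averaging, some fixed description has at least the same gap, so this randomness uses no memory.

A fixed test with $W\le S$ defines a kernel on $I$. At each step, assign distinct unused states to the inactive values, and let the transitions from those states ignore the action.

**Proposition 7.** *Let $\ell$ be as in Theorem 4. Every interval $I$ has a test of width at most $S$ and gap at least $c_2^\ell d_I/\sqrt{\log H}$, where $c_2>0$ is absolute. The logarithm can be dropped under the condition in Theorem 4.*

The test counts suspicious actions modulo a small integer. The placement of counter values on states is redrawn at every step, which makes the increments independent. When states are scarce, counters are nested.

## 5 Examples

Here we fix $\xi$ and $\sigma>0$, and take $H$ large and $S\ge H^\sigma$. Constants may depend on $\xi$ and $\sigma$.

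**Deterministic baseline:** Let $\varepsilon_h$ be the largest probability, over states, that $\pi$ departs from $\pi_b$ at step $h$. Departing actions have $\rho=1$. For $\lambda\le1$, step $h$ therefore contributes between $\varepsilon_h/(2\lambda)$ and $\varepsilon_h/\lambda$ to (1). So $d_I\asymp\min\{1,\sum_{h\in I}\varepsilon_h\}$, and total variation is the right measure.

**Randomized baseline:** Let $\pi_b$ be uniform on two actions. At $n\ge1$ states per step, let $\pi$ use probabilities $\frac12\pm\varepsilon$, with arbitrary signs, and let it agree with $\pi_b$ elsewhere. The nonzero $|\rho|$ lie in $[2\varepsilon/3,2\varepsilon]$. With $x=\varepsilon/\lambda$, we have $\Phi_I(\lambda)\asymp|I|\min\{x,x^2,nx^3\}$. Hence

$$d_I\asymp\min\{1,\ \varepsilon|I|^{1/2},\ \varepsilon(n|I|)^{1/3}\}.$$

Some block in (2) has at least $H/4$ steps, so Theorem 4 gives

$$\mathrm{Exc}(\pi)\asymp H\min\{1,\ \varepsilon\sqrt H,\ \varepsilon(nH)^{1/3}\}.\tag{6}$$

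This proves the last row of Table 1. The case $n=1$, $\varepsilon=H^{-1/3}$ shows that (5) fails if 3 is replaced by any larger exponent.

The gain does not depend on large hidden constants. Integrating (4) gives $\mathrm{Exc}(\pi)\le(1+O(\varepsilon^2))H\varepsilon(nH)^{1/3}$ as $\varepsilon\to0$. Pinsker's inequality gives $(1+O(\varepsilon^2))H\varepsilon\sqrt H$. For small shifts, the cubic bound is better as soon as $n^2<H$.

**The coin problem:** If every state is shifted in the same direction, a test is a randomized read-once branching program. Its best gap between a fair coin and a coin of bias $\varepsilon$ is

$$\Theta\big(\min\{1,\ \varepsilon\sqrt H,\ \varepsilon(SH)^{1/3}\}\big).$$

The lower bound is Proposition 7. For the upper bound, append $H$ steps that each charge the output bit and apply Proposition 6. In particular, at bias $H^{-1/3-\eta}$ with $0<\eta\le1/6$, width $\Theta(H^{3\eta})$ is necessary and sufficient for a gap bounded away from zero.

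**Model error:** Regard $(s,a)$ as the state and the next state as the action. Then (5) compares kernels. If $P'_0=P_0$ and $|P'_h-P_h|\le\varepsilon P_h$ entrywise, every policy's value changes by at most $8\varepsilon H(S|\mathcal A|H)^{1/3}$. The value difference argument in [1] gives $O(\varepsilon H^2)$.

**Limitations:** These results concern sure safety and do not improve regret bounds that allow a positive failure probability. The lower bound uses time-varying kernels and does not cover bounded $S$, where the coin problem behaves differently [9, 10]. We have not determined whether the factor $\sqrt{\log H}$ is needed, or the sharp dependence on $\xi$.

## 6 Conclusion

We determined which Markov policies a safe baseline certifies by itself, up to a factor $O(\sqrt{\log H})$ in the margin when $\xi$ is fixed and $S\ge H^{\Omega(1)}$. Near a deterministic baseline, the answer is given by total variation. Near a randomized baseline, changes confined to few states per step obey a cubic law, and they can be polynomially larger than trajectory divergences allow.

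## A Useful Technical Results

**Proof of Lemma 5.** The sum $\sum_{h\ge h_0}c_h(s_h,a_h)$ lies in $[0,L]$, so its variance is at most $L^2/4$. Reveal $s_{h_0},a_{h_0},s_{h_0+1},\dots$ in order. When $a_h$ is revealed, the Doob martingale of the sum moves by $A_h(s_h,a_h)$. Orthogonality of the increments gives the first inequality.

For the second, take an independent trajectory $(s'_h,a'_h)$ and put

$$G_h=\mathbb E|V_h(s_h)-V_h(s'_h)|,\qquad F_h=\mathbb E|Q_h(s_h,a_h)-Q_h(s'_h,a'_h)|,$$

with $G_{H+1}=0$. Condition on the two states. If they differ, apply Jensen's inequality over both actions. If both equal $s$, they contribute nothing to $G_h$, while Jensen's inequality over $a'_h$ alone gives the lower bound $\sum_a\mu_h(s,a)|A_h(s,a)|$. Thus

$$F_h\ge G_h+\sum_{s,a}w_h(s)^2\mu_h(s,a)|A_h(s,a)|.$$

Independent copies of a variable $Z\in[0,1]$ satisfy

$$\mathbb E|Z-Z'|=2\int_0^1\Pr(Z\le u)\Pr(Z>u)\,du\le\tfrac12.$$

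Apply this to $Z=c_h(s_h,a_h)$. Since $Q_h=c_h+P_hV_{h+1}$, the triangle inequality and Jensen's inequality give $F_h\le\frac12+G_{h+1}$. Combine the two bounds on $F_h$ and sum over $h\ge h_0$. ∎

From here on, $c_0=10^{-4}$.

**Lemma 8 (Modular counting).** *Let $n\ge2$ be an integer and $\lambda\in(0,1]$. Let finitely many independent bits have means $p_j$ under $\mathbb E$ and $p'_j\ge p_j$ under $\mathbb E'$. Suppose that*

$$G:=\sum_j(p'_j-p_j)\ge n\lambda,\qquad \sum_jp_j\le nG/\lambda .$$

*Retain each 1 independently with probability $t=n\lambda/(9G)$, and let $X$ be the number retained, modulo $n$. Then some $f:\mathbb Z_n\to[0,1]$ satisfies $\mathbb E'f(X)-\mathbb Ef(X)\ge c_0\lambda$.*

*Proof.* Let $\omega$ be the $n$th root of unity of smallest positive argument, and let $z=\omega-1$. Then $4/n\le|z|\le\min\{2,7/n\}$. Put $F=\mathbb E\omega^X=\prod_j(1+tp_jz)$ and $F'=\mathbb E'\omega^X$. Note that $t\le1/9$.

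For $0\le p\le1/9$,

$$|1+pz|^2=1-p(1-p)|z|^2\ge e^{-2p|z|^2}.$$

Since $t\sum_jp_j\le n^2/9$, we get $|F|\ge e^{-49/9}$.

Next, $F'=Fe^u$, where

$$u=z\sum_j\int_{tp_j}^{tp'_j}\frac{dp}{1+pz}.$$

The integrand is within $2/7$ of 1, and the intervals have total length $n\lambda/9$. Hence $0.3\lambda\le|u|\le\lambda\le1$, and so $|e^u-1|\ge|u|/4$.

Choose a unit complex number $\zeta$ with $\zeta(F'-F)=|F'-F|$, and set $f(X)=\frac12(1+\mathrm{Re}(\zeta\omega^X))$. The difference of expectations is

$$\tfrac12|F'-F|\ge e^{-49/9}\cdot0.3\lambda/8\ge c_0\lambda.\qquad∎$$

**Lemma 9 (Nesting).** *Let $b\ge2$ be an integer. Suppose that each of $b^3$ consecutive intervals has a test of width $W$ and gap at least $\gamma$, where $0<b\gamma\le1$. Then their union has a test of width $W+b$ and gap at least $c_0b\gamma$.*

*Proof.* Keep a counter $X\in\mathbb Z_b$, initially 0. As part of the description, draw an independent uniform $z_j\in\mathbb Z_b$ for each interval $j$. Draw the descriptions of the given tests independently as well.

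If $X\ne z_j$ at the start of interval $j$, hold $X$ in an inactive memory value and put $Y_j=0$. If $X=z_j$, run the $j$th test in $W$ further memory values and let $Y_j$ be its output. The counter need not be stored during this run, because it equals $z_j$. At the end of the interval, add $Y_j$ to the counter, thinned as in Lemma 8.

Let $q_j$ and $q'_j$ be the probabilities that test $j$ outputs 1 under $\pi_b$ and $\pi$. Since $z_j$ is independent of the past, the $Y_j$ are independent, with means $q_j/b$ and $q'_j/b$. So $G\ge b^2\gamma$ and $\sum_jq_j/b\le b^2\le G/\gamma$. Apply Lemma 8 with $n=b$ and $\lambda=b\gamma$, and output 1 with probability $f(X)$. ∎

For a set $T$ of triples $(h,s,a)$ with $h\in I$, let $\Phi_T$ denote (1) with the inner sum restricted to $T$. This quantity is subadditive in $T$.

**Lemma 10 (One scale).** *Let $\ell$ be as in Theorem 4, let $\lambda\in(0,1]$, and write $x=|\rho|/\lambda$. Suppose that $\rho$ has constant sign on $T$ and that either*

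*(a) $x>1$ on $T$, or*

*(b) $1/N<x\le2/N$ on $T$, for a power of two $N\in[2,4\sqrt H]$.*

*If $\Phi_T(\lambda)\ge16\ell$, then $I$ has a test of width at most $S$ and gap at least $c_0^\ell\lambda$.*

*Proof.* By exchanging the policies and complementing the output, we may assume $\rho>0$ on $T$. Summing over actions with $(h,s,a)\in T$, put

$$q_{h,s}=\sum_am,\qquad e_{h,s}=2\sum_am\rho.$$

At $(h,s)$, the event that $(h,s,a)\in T$ has probability at most $q_{h,s}$ under $\pi_b$. Under $\pi$ its probability is larger by $e_{h,s}$. The tests below count these events.

*Case (a).* Here $\Phi_T(\lambda)=\sum_h\max_se_{h,s}/(2\lambda)$. Use a counter modulo 2. Independently at each step, make one uniformly random counter value active and assign it a state maximizing $e_{h,s}$. The observed bits are independent, with $G=\lambda\Phi_T(\lambda)\ge2\lambda$. Since $e_{h,s}\ge2\lambda q_{h,s}$, their baseline means sum to at most $G/(2\lambda)$. Lemma 8 with $n=2$ gives gap at least $c_0\lambda$.

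*Case (b).* Let $n_0$ be the largest power of two not exceeding $S/\ell$. Then $n_0>S/(2\ell)$, so $n_0\ge2$ and $n_0^\ell\ge N$. Put $n=\min\{N,n_0\}$. Let $U_h$ consist of the $n$ states with the largest $q_{h,s}$, and let $q_h=\sum_{s\in U_h}q_{h,s}$.

On $T$ we have $\psi(w,x)\le8N^{-2}\min\{w,1/N\}$. So step $h$ contributes to $\Phi_T(\lambda)$ at most $8N^{-3}$ times the sum of the $\min\{N,S\}$ largest $q_{h,s}$. That sum is at most $2\ell q_h$, because $\min\{N,S\}\le2\ell n$. It follows that $\sum_hq_h\ge N^3$.

Each $q_h$ is at most $n\le n^3/2$. Cutting greedily, we obtain $(N/n)^3$ consecutive subintervals of $I$, each with $n^3/2\le\sum_hq_h\le n^3$.

On each subinterval use a counter modulo $n$. At every step, assign its values to $U_h$ by an independent uniform bijection. The observed bits are then independent, and their means satisfy

$$p_h\le\frac{q_h}{n},\qquad p'_h-p_h\ge\frac{2\lambda}{N}\cdot\frac{q_h}{n}.$$

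With $\lambda_1=n\lambda/N$, this gives $G\ge n\lambda_1$ and $\sum_hp_h\le nG/\lambda_1$. By Lemma 8, each subinterval has a test of width $n$ and gap at least $c_0n\lambda/N$.

Finally, write $N/n=b_1\cdots b_v$, where $0\le v\le\ell-1$ and each $b_i\in[2,n_0]$ is a power of two. Apply Lemma 9 to groups of $b_1^3$ subintervals, then to groups of $b_2^3$ resulting intervals, and so on. At every stage $b\gamma\le\lambda\le1$. The final test has width at most $\ell n_0\le S$ and gap at least $c_0^\ell\lambda$. It holds its output through any remaining steps of $I$. ∎

## B Proof of the Main Results

### B.1 Proof of Proposition 2

Sufficiency follows from the definition of $\mathrm{Exc}$.

For necessity, call $(P',c')\in\mathcal M_b$ *interior* if all entries of $P'$ are positive and all entries of $c'$ lie in $(0,1)$. Interior pairs are dense in $\mathcal M_b$. Indeed, replacing $c$ by $(1-\eta)c+\eta\beta$ preserves the baseline's cost. We can then make $P$ positive by a perturbation so small that adding a constant to all costs restores $\bar C_b$ and keeps them in $(0,1)$.

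Fix the true model and an interior pair, with the same objective $r$. For each value of the learner's private randomness, every finite observation sequence that is possible in the true model is also possible in the interior one. So the law of $\pi_k$ in the true model is absolutely continuous with respect to its law in the interior model. By sure safety, $V_{c'}^{\pi_k}(P')\le\bar C$ almost surely in the true model. Taking a countable dense set of interior pairs and using continuity gives $\mathrm{Exc}(\pi_k)\le\Delta$.

For the last claim, put $c'=\beta+\xi(V_r^{\pi_b}(P)/H-r)$. Then $c'\in[0,1]$ and $(P,c')\in\mathcal M_b$. Therefore

$$\xi\big(V_r^{\pi_b}(P)-V_r^{\pi_k}(P)\big)=V_{c'}^{\pi_k}(P)-\bar C_b\le\Delta.\qquad∎$$

### B.2 Proof of Proposition 6

For $t\in[-1,1]$, let $\mu^t=m(1+t\rho)$ on $I$ and $\mu^t=\mu^+$ elsewhere. Fix $|t|<1$ and put $g=1-|t|$, so that $\mu^t\ge gm$ on $I$. For a triple with $h\in I$, write $w=w_h(s)$, $x=|\rho|/\lambda$ and $y=|A_h(s,a)|/L\le1$, with $w_h$ and $A_h$ computed under $\mu^t$.

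From $y\le1$ and the arithmetic-geometric mean inequality,

$$wxy\le wx,\qquad wxy\le\frac{wx^2+gwy^2}{2g^{1/2}},\qquad wxy\le\frac{x^3+gwy^2+gw^2y}{3g^{2/3}} .$$

Choose the inequality that corresponds to the minimum in $\psi$. Since $g\le1$,

$$wxy\le g^{-2/3}\Big(\psi(w,x)+\tfrac12gwy^2+\tfrac13gw^2y\Big).$$

Multiply by $m$ and sum over triples. Using $gm\le\mu^t$, Lemma 5 and (3), we obtain

$$\left|\frac{d}{dt}V_c^{\mu^t}(P)\right|\le\lambda L\,g^{-2/3}\Big(\Phi_I(\lambda)+\frac18+\frac16\Big).$$

The claim follows from $\int_{-1}^1(1-|t|)^{-2/3}dt=6$. ∎

### B.3 Proof of Proposition 7

Assume $\lambda:=d_I>0$, so that $\Phi_I(\lambda)\ge1$. Write $x=|\rho|/\lambda$ and $J=\lceil\log_2(2\sqrt H)\rceil$.

Class 0 consists of the triples with $x>1$. For $1\le j\le J$, class $j$ consists of those with $2^{-j}<x\le2^{1-j}$. Every other triple has $\psi(w,x)\le w/(4H)$, so those triples contribute at most $1/4$ to $\Phi_I(\lambda)$.

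Let $J'\ge1$ be the number of nonempty classes, and split each class in two by the sign of $\rho$. Let $\kappa$ be the least power of two that is at least $256\ell\sqrt{J'}$. At scale $\lambda/\kappa$, each resulting set $T$ satisfies (a) or (b) of Lemma 10. If $T$ lies in class $j$, the product formula for $\psi$ gives

$$\Phi_T(\lambda/\kappa)\ge\min\{\kappa^2,\kappa2^{j-1}\}\,\Phi_T(\lambda).$$

If every $T$ had $\Phi_T(\lambda/\kappa)<16\ell$, subadditivity would give the contradiction

$$1\le\Phi_I(\lambda)\le\frac14+32\ell\left(\frac{J'}{\kappa^2}+\frac4\kappa\right)<1.$$

So Lemma 10 applies to some $T$ at scale $\lambda/\kappa$. It yields a gap of at least $c_0^\ell d_I/(512\ell\sqrt{J'})$. In general $J'\le J+1=O(\log H)$. If the nonzero $|\rho|$ are within a factor 3 of each other, then $J'\le3$. ∎

### B.4 Proof of Theorem 4

*Upper bound.* Change $\pi_b$ into $\pi$ one block at a time. For block $I_i$ we have $L<2^{i+1}$.

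- If $d_{I_i}=0$, the value does not change.
- If $0<d_{I_i}<1$, then $\Phi_{I_i}(d_{I_i})=1$, and Proposition 6 bounds the change by $8Ld_{I_i}$.
- If $d_{I_i}=1$, the change is at most $L$, since earlier costs are unaffected.

Summing over the blocks gives $\mathrm{Exc}(\pi)\le16D(\pi)$.

*Lower bound.* Divide the indices in (2) into three groups: $i=0$, odd $i$, and even $i\ge2$. One group contributes at least $D(\pi)/3$.

Suppose first that it is $i=0$, so that $I_0=\{H\}$. Because $\psi(w,x)\le wx$, some state $s$ has $\sum_am_H(s,a)|\rho_H(s,a)|\ge d_{I_0}$. Let $B$ be the set of actions with $\rho_H(s,a)>0$, and let $p$ be its probability under $\pi_b$. Its probability under $\pi$ is at least $p+d_{I_0}$. Send every trajectory to $s$ at step $H$, charge $\beta+\xi(\mathbf 1\{a\in B\}-p)$ there, and charge $\beta$ everywhere else. This model lies in $\mathcal M_b$, and the excess cost of $\pi$ in it is at least $\xi d_{I_0}\ge\xi D(\pi)/3$.

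Otherwise, for each $i$ in the group, take a fixed test on $I_i$ from Proposition 7. Let $\gamma_i$ be its gap, $Y_i$ its output, and $p_i$ the mean of $Y_i$ under $\pi_b$. The block $I_{i-1}$ comes directly after $I_i$, has $2^{i-1}$ steps, and is not in the group. Fix two distinct states $s^+$ and $s^-$, and build the following model.

- On $I_i$, run the test from its initial distribution and charge $\beta$ per step.
- On leaving $I_i$, move to $s^+$ with probability $\beta+\xi(Y_i-p_i)\in[0,1]$, and to $s^-$ otherwise.
- Throughout $I_{i-1}$, stay in that state and charge $\mathbf 1\{s=s^+\}$.
- At all other steps, charge $\beta$.

Under $\pi_b$ every step has expected cost $\beta$, so the model lies in $\mathcal M_b$. Under $\pi$ the excess cost is

$$\xi\sum_i2^{i-1}\gamma_i\ \ge\ \frac{\xi\,c_2^\ell}{6\sqrt{\log H}}\,D(\pi),$$

where the sum is over the group. The logarithm is absent whenever it is absent from Proposition 7. A small enough absolute constant $c_1$ covers both cases. ∎
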